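\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Learning Bounds for Recursive Time Series Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Recursive Interpolation Method (RIM) augments a time series by mixing each value with the previous augmented value. Its known learning bound does not show any gain over training on the original data. We prove that RIM gives every bounded Lipschitz loss class Rademacher complexity $O(n^{-1/2})$, where $n$ is the sample size. Without augmentation, the complexity can be of order $n^{-1/(d+1)}$ for series of length $d+1$. We then cancel the augmentation bias by combining several interpolation strengths. The resulting estimator attains the minimax excess risk for smooth data distributions, which no tuning of ordinary RIM does. For noisy signals and models with fading memory, its rate is polynomial in $n$, uniformly in the length of the series and the size of the model. Unaugmented training can be slower than every polynomial rate in this setting. Finally, we correct the variance reduction theorem for RIM and show that the efficiency gain for local models grows polynomially with the number of parameters.
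\end{abstract}

\section{Introduction}

A flexible model trained on a few realizations of a time series tends to memorize them. Data augmentation counters this by replacing each realization with a cloud of perturbed copies. Aboussalah, Kwon, Patel, Chi and Lee \cite{AKPCL} proposed to generate these copies by random recursive interpolation, and reported gains in classification, forecasting and reinforcement learning.

Their analysis has two main statements. The first is a learning bound \cite[Theorem 3.2]{AKPCL}. It controls the excess risk by an augmentation bias and the Rademacher complexity of the augmented loss. That complexity is in turn bounded by the unaugmented complexity \emph{plus} a nonnegative term, so the guarantee is never better than the one for ordinary empirical risk minimization (ERM). The second statement asserts a reduction in asymptotic variance \cite[Theorem 3.5]{AKPCL}. Its proof uses an invariance property which, as we show, holds only for constant series.

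We analyze RIM as a smoothing operation instead. This is delicate because the smoothing is degenerate. The first value of the series is never perturbed. The noise at each later step is one-sided, and it vanishes when the new value equals the previous augmented value. We show that the recursion itself limits how often the noise can collapse.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We strengthen the learning bound for the original RIM estimator. Its complexity term is $O(n^{-1/2})$ for every bounded Lipschitz loss class, under only a third moment condition on the data (Theorem \ref{thm:main}). The powers of the sample size and of the interpolation strength are sharp (Theorem \ref{thm:sharp}).
\item We remove the bias by extrapolation and obtain the rates in Table \ref{tab}.
\begin{itemize}
\item The rate for smooth densities is minimax optimal (Theorem \ref{thm:minimax}).
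\item For noisy signals and fading memory, the bound does not depend on the length of the series (Theorem \ref{thm:noisy}).
\item Neither ERM nor any tuning of ordinary RIM achieves these rates (Theorem \ref{thm:ordinary}).
\end{itemize}
\item We give a variance reduction theorem that needs no invariance. For spline and histogram models with $p$ parameters, the efficiency gain is at least of order $p^{d/(d+1)}/\log^d p$ (Theorem \ref{thm:variance}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Data & Losses & ERM or ordinary RIM & Extrapolated RIM\\
\midrule
density with $r$ derivatives & Lipschitz & $\gtrsim n^{-1/(d+1)}$ & $\lesssim n^{-(r+1)/(2r+d+1)}$\\
signal plus Gaussian noise & Lipschitz & $\gtrsim n^{-1/(d+1)}$ & $\le n^{-1/2+o(1)}$\\
the same, uniformly in $d$ & fading memory & $\ge e^{-C\sqrt{\log n}}$ & $\lesssim n^{-\beta}$\\
\bottomrule
\end{tabular}
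\caption{Worst-case excess risk, measured on unaugmented test data.}
\label{tab}
\end{table}

\noindent\textbf{Outline of the paper.} Section \ref{sec:related} discusses earlier work. Section \ref{sec:theory} sets up the problem and states the results, Section \ref{sec:examples} applies them to two models, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app}.

\section{Related Work}\label{sec:related}

\textbf{Theory of Augmentation.} Chen, Dobriban and Lee \cite{CDL} proved that averaging over a group reduces complexity and variance when the data law is invariant. Under approximate invariance, their bounds acquire additive transport terms, and the analysis in \cite{AKPCL} has the same form. Huang, Orbanz and Austern \cite{HOA} showed that augmentation can increase variance. More recent work gives information-theoretic bounds \cite{BLM} and rates for partial group augmentation \cite{TWJ}. We know of no earlier result showing that RIM improves a learning rate.

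\medskip\noindent\textbf{Smoothed Empirical Measures.} The result closest to Theorem \ref{thm:main} is due to Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP}. They obtained the Wasserstein rate $e^{O(d)}n^{-1/2}$ after convolution with Gaussian noise. Related results for laws of processes appear in \cite{Hou,LPW}. These works use nondegenerate additive noise, whereas the RIM kernel is singular and state dependent. The exponent in Theorem \ref{thm:minimax} is the known one for estimating a smooth density in Wasserstein distance; see Niles-Weed and Berthet \cite{NWB} and the references there. The new point is that an objective built only from RIM attains it.

\medskip\noindent\textbf{Learning from Long Sequences.} Gonon, Grigoryeva and Ortega \cite{GGO} bound the risk of reservoir systems through the complexity of the reservoir class. Fathollah Pour and Ashtiani \cite{PA} show that internal noise makes the sample complexity of sigmoid recurrent networks logarithmic in the sequence length. These bounds depend on the model class, while Theorem \ref{thm:noisy} covers all Lipschitz losses with exponentially fading memory at once. Subpolynomial Wasserstein rates for exponentially decaying coordinates appear in \cite{Lei}.

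\medskip\noindent\textbf{Borrowed Techniques.} We use dyadic cubes and shells as in \cite{FG}, the small-ball lower bound of \cite{Dudley}, and Shtarkov's sum of maximal probabilities \cite{Shtarkov}. Our bias correction is Richardson extrapolation; see \cite{Bach} for its use in learning and \cite{CS} for extrapolation in the level of added noise.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Recursive Interpolation Method (RIM)}

Fix $d\ge2$. A sample is a pair $s=(x,y)$ with $x=(x_0,\dots,x_d)\in\R^{d+1}$ and $y\in\{0,\dots,k\}$. For $\lambda\in[0,1)^d$, RIM produces $s_\lambda=(z,y)$, where $z=M_\lambda x$ is the linear function of $x$ given by
\begin{equation}\label{eq:rim}
z_0=x_0,\qquad z_i=(1-\lambda_i)x_i+\lambda_i z_{i-1}\quad(1\le i\le d).
\end{equation}
The $\lambda_i$ are drawn independently from a law $\cD$ on $[0,1)$ with mean $\bar\lambda$.

\medskip\noindent\textbf{Notations.} We observe independent samples $s_1,\dots,s_n$ from $\cP$. Write $Kf(s)=\E_\lambda f(s_\lambda)$. For a loss $l(s,\theta)$ with $\theta\in\Theta$, put $l_\aug(\cdot,\theta)=Kl(\cdot,\theta)$ and
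\[
R(\theta)=\E\,l(s,\theta),\qquad R_\aug(\theta)=\E\,l_\aug(s,\theta),\qquad
\hat R_\aug(\theta)=\frac1n\sum_{a=1}^n l_\aug(s_a,\theta).
\]
Their minimizers are $\theta_*$, $\theta_\aug$ and $\hat\theta_\aug$. We assume that minimizers exist and that estimators are measurable. ERM is the case $\cD=\delta_0$. The excess risk and the Rademacher complexity are
\[
\cE(\theta)=R(\theta)-R(\theta_*),\qquad
\cR_n(l_\aug\circ\Theta)=\E\sup_{\theta\in\Theta}\Bigl|\frac1n\sum_{a=1}^n\varepsilon_a l_\aug(s_a,\theta)\Bigr|,
\]
where the expectation is over the sample and independent uniform signs $\varepsilon_a$.

For $0<\rho\le1$, let $\norm x_{[\rho]}=\sum_{i=0}^d\rho^{d-i}|x_i|$. We call the loss \emph{$(L,\rho)$-Lipschitz} if it takes values in $[0,1]$ and
\[
|l((x,y),\theta)-l((x',y),\theta)|\le L\norm{x-x'}_{[\rho]}\qquad\text{for all }x,x',y,\theta.
\]
The case $\rho=1$ is the hypothesis of \cite[Theorem 3.2]{AKPCL} with the $\ell_1$ norm, which is the weakest choice among the $\ell_p$ norms. The case $\rho<1$ describes fading memory. In Sections \ref{sec:bound} and \ref{sec:extra}, the set $\Theta$ is arbitrary.

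\subsection{Learning Bound Independent of the Model Class}\label{sec:bound}

\begin{theorem}[Learning bound with parametric complexity]\label{thm:main}
Let $l$ be $(L,1)$-Lipschitz, let $m=(\E\norm x_\infty^3)^{1/3}<\infty$, and let $\cD$ have a density bounded by $1/h$, where $0<h\le1$. Define
\[
\Gamma_d(h)=\bigl(C_0\min\{d,\log(e/h)\}\bigr)^{d/2}\,h^{-(d-1)/2},
\]
where $C_0$ is a sufficiently large absolute constant. Then
\begin{equation}\label{eq:rad}
\cR_n(l_\aug\circ\Theta)\le\bigl(3+Lm\,\Gamma_d(h)\bigr)\sqrt{\frac{k+1}{n}}.
\end{equation}
Consequently, with probability at least $1-\delta$,
\begin{equation}\label{eq:learn}
\cE(\hat\theta_\aug)\le 2\bigl(3+Lm\,\Gamma_d(h)\bigr)\sqrt{\frac{k+1}{n}}+\sqrt{\frac{2\log(2/\delta)}{n}}+2L\,\E\norm{M_\lambda x-x}_1 .
\end{equation}
The same bound without its last term holds for $R_\aug(\hat\theta_\aug)-R_\aug(\theta_\aug)$.
\end{theorem}

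The last two terms of \eqref{eq:learn} are those of \cite[Theorem 3.2]{AKPCL}. The improvement is \eqref{eq:rad}, which does not involve the complexity of the original class and tends to zero for fixed $\cD$. The theorem covers the uniform law used in the main experiments of \cite{AKPCL}, for which $h=1$ and $\Gamma_d(1)=C_0^{d/2}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0\le h\le1/4$ and $G=\lfloor\min\{1/(4h),n^{1/(d+1)}\}\rfloor$. There are a distribution of series in $[0,1]^{d+1}$ and a $(1,1)$-Lipschitz loss such that, for every $\cD$ supported in $[0,h]$,
\[
\cR_n(l_\aug\circ\Theta)\ge\tfrac18\,G^{(d-1)/2}\,n^{-1/2}.
\]
\end{theorem}

Take $\cD$ uniform on $[0,h)$. Theorem \ref{thm:sharp} then shows that the powers of $n$ and $h$ in \eqref{eq:rad} are exact, and that exponential growth in $d$ is unavoidable. Taking $h=0$ gives the unaugmented order $n^{-1/(d+1)}$. Thus RIM lowers the worst-case complexity by a power of $n$.

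\subsection{Learning Bounds with the Augmentation Bias Removed}\label{sec:extra}

The last term of \eqref{eq:learn} does not decrease with $n$. To cancel it, let $l_t$ be the RIM loss for $\cD$ uniform on $[0,t)$. For an integer $r\ge1$ and $0<h\le1/4$, define
\begin{equation}\label{eq:extra}
l_{r,h}=\sum_{j=0}^r\alpha_j\,l_{t_j},\qquad t_j=h\Bigl(1+\frac jr\Bigr),\qquad \alpha_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.
\end{equation}
The \emph{extrapolated RIM} estimator $\hat\theta_{r,h}$ minimizes $\sum_a l_{r,h}(s_a,\theta)$. For example, $l_{1,h}=2l_h-l_{2h}$.

Let $\mathfrak P_r(\Lambda)$ consist of the laws $\cP(dx,\{y\})=\varphi_y(x)\,dx$ whose weak derivatives satisfy
\[
\sum_y\sum_{|\nu|\le r}\int(1+\norm x_\infty)^{r+2}\,|\partial^\nu\varphi_y(x)|\,dx\le\Lambda .
\]

\begin{theorem}[Minimax learning bound]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(1)] Let $l$ be $(L,1)$-Lipschitz, $\cP\in\mathfrak P_r(\Lambda)$ and $h=\frac14n^{-1/(2r+d+1)}$. Then
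\[
\E\,\cE(\hat\theta_{r,h})\le C(d,r,k,L,\Lambda)\,n^{-(r+1)/(2r+d+1)}.
\]
\item[(2)] Let $k=1$ and let $\Lambda$ be large enough in terms of $d$ and $r$. For every $n$ there is a $(1,1)$-Lipschitz loss such that every estimator $\hat\theta$ satisfies
\[
\sup_{\cP\in\mathfrak P_r(\Lambda)}\E\,\cE(\hat\theta)\ge c(d,r)\,n^{-(r+1)/(2r+d+1)}.
\]
\end{enumerate}
\end{theorem}

With one derivative, the two-term objective $2l_h-l_{2h}$ already achieves $n^{-2/(d+3)}$. For long series, this exponent is almost twice that of ERM. Observation noise gives a larger gain, whatever the dynamics of the underlying signal.

\begin{theorem}[Learning bound for noisy trajectories]\label{thm:noisy}
Suppose $x=v+\sigma\xi$, where $\sigma>0$, the pair $(v,y)$ has an arbitrary law with $\norm v_\infty\le1$, and $\xi\sim N(0,I_{d+1})$ is independent of $(v,y)$. Let $l$ be $(L,\rho)$-Lipschitz and $n\ge3$.
\begin{enumerate}
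\item[(1)] For $r=\lceil\sqrt{\log n}\rceil$ and $h=e^{-r}/40$,
\[
\E\,\cE(\hat\theta_{r,h})\le n^{-1/2}\exp\bigl(C(d,\sigma,k,L)\sqrt{\log n}\bigr).
\]
\item[(2)] Suppose $\rho<1$. There are $h,\beta,c>0$, depending only on $\rho$ and $\sigma$, such that for $r=\lceil c\log n\rceil$ and \emph{every} $d\ge2$,
\[
\E\,\cE(\hat\theta_{r,h})\le C(\rho,\sigma,k,L)\,n^{-\beta}.
\]
\end{enumerate}
\end{theorem}

Part (2) has no bias term and no dependence on the length of the series or the model class. By comparison, the bias bound in \cite[Theorem 3.2]{AKPCL} grows linearly in $d$. Our next result shows that ordinary RIM cannot achieve these rates, even on Gaussian white noise.

\begin{theorem}[Limits of ERM and ordinary RIM]\label{thm:ordinary}
Let $x\sim N(0,I_{d+1})$, $0<\rho\le1$, and let $1\le T\le d+1$ be an integer. Put
\[
\eta=(2n)^{-1/T}\rho^{(T-1)/2},\qquad A=\sum_{i=0}^d\rho^i,\qquad \kappa=\frac{\rho}{640A},
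\]
and suppose $n\kappa^2\eta^2\ge1$. There is a $(1,\rho)$-Lipschitz loss such that, for every law $\cD$ on $[0,1)$, including $\delta_0$,
\[
\Prob\bigl(\cE(\hat\theta_\aug)\ge\kappa\eta\bigr)\ge\tfrac12 .
\]
\end{theorem}

For $\rho=1$ and $T=d+1$, the lower bound has order $n^{-1/(d+1)}$. For $\rho<1$, $d\ge\sqrt{\log n}$ and $T=\lceil\sqrt{\log n}\rceil$, it is at least $e^{-C(\rho)\sqrt{\log n}}$. In both cases the condition $n\kappa^2\eta^2\ge1$ holds for large $n$. This completes Table \ref{tab}.

\subsection{Variance Reduction}

Let $\tilde\cP$ be the law of $s_\lambda$. Theorem 3.5 of \cite{AKPCL} states that $\hat\theta_\aug$ is asymptotically normal around $\theta_*$, with covariance no larger than the covariance $\Sigma_0$ of ERM. Its proof uses $R_\aug=R$. Requiring this for all losses amounts to $\tilde\cP=\cP$.

\begin{proposition}[RIM is not an invariance]\label{prop}
Let $\bar\lambda>0$. Then $\tilde\cP=\cP$ if and only if $x_0=\dots=x_d$ almost surely. Moreover, for the loss $(\theta-x_1)^2$, there are Gaussian laws under which $\hat\theta_\aug$ is inconsistent, and Gaussian laws under which it is consistent but has larger variance than ERM.
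\end{proposition}

In general, then, the centre must be $\theta_\aug$. The benchmark that is always valid is ERM on $n$ independent draws from $\tilde\cP$, which has the same law as ordinary ERM when invariance holds. We use the standard regularity conditions for M-estimators. The loss need not be bounded or Lipschitz in $x$ here.

\begin{assumption}\label{ass}
The set $\Theta\subseteq\R^p$ is open and $\hat\theta_\aug\to\theta_\aug$ in probability. For $\tilde\cP$-almost every $s$, the function $l(s,\cdot)$ has a gradient $\psi(s)$ at $\theta_\aug$. It is also Lipschitz on a fixed neighbourhood of $\theta_\aug$, with a constant that belongs to $L^2(\tilde\cP)$. The risk $R_\aug$ has a second-order Taylor expansion at $\theta_\aug$ with nonsingular Hessian $V$. The matrix $J=\E_{\tilde\cP}[\psi\psi^\top]$ is nonsingular.
\end{assumption}

The benchmark covariance is $\tilde\Sigma=V^{-1}JV^{-1}$. For series in $[0,1]^{d+1}$, call the model \emph{$(b,j)$-local} if at most $b$ coordinates of $\psi$ are not identically zero on each dyadic cube of side $2^{-j}$.

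\begin{theorem}[Quantitative variance reduction]\label{thm:variance}
Under Assumption \ref{ass}, $\sqrt n(\hat\theta_\aug-\theta_\aug)\Rightarrow N(0,\Sigma_\aug)$, where
\begin{equation}\label{eq:cov}
\Sigma_\aug=\tilde\Sigma-V^{-1}\,\E\bigl[\operatorname{Cov}_\lambda\psi(s_\lambda)\bigr]\,V^{-1}.
\end{equation}
Suppose also that the series lie in $[0,1]^{d+1}$, the model is $(b,j)$-local, and $\cD$ has a density bounded by $1/h$. Then
\begin{equation}\label{eq:trace}
\tr\bigl(\tilde\Sigma^{-1}\Sigma_\aug\bigr)\le b\,(k+1)\,2^j\Bigl(\frac{6(1+j)}{h}\Bigr)^d .
\end{equation}
\end{theorem}

Identity \eqref{eq:cov} follows from the total covariance argument of \cite{CDL}. The new part is \eqref{eq:trace}, which holds for every data law satisfying the hypotheses. In coordinates where $\tilde\Sigma=I$, the trace ratio used in \cite{AKPCL} is $\mathrm{RE}=p/\tr(\tilde\Sigma^{-1}\Sigma_\aug)$. Histograms and tensor-product splines of fixed degree have bounded $b$ and $p\asymp2^{j(d+1)}$. For these models, the inequality $\mathrm{RE}\ge1$ improves to
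\[
\mathrm{RE}\ge c(d,h,k,b)\,\frac{p^{d/(d+1)}}{\log^dp}.
\]

\section{Examples}\label{sec:examples}

\textbf{Example 1: Contractive recurrent networks.} Let $H_i=F_\theta(H_{i-1},x_i)$, with a fixed initial state and
\[
\norm{F_\theta(H,u)-F_\theta(H',u')}\le\rho\norm{H-H'}+|u-u'|,\qquad\rho<1.
\]
Any loss with values in $[0,1]$ that is $L$-Lipschitz in $H_d$ is $(L,\rho)$-Lipschitz in $x$. On noisy trajectories, Theorem \ref{thm:noisy}(2) therefore gives excess risk $\epsilon$ from $\epsilon^{-O(1)}$ samples. This holds for every width, every depth of $F_\theta$ and every sequence length.

\medskip\noindent\textbf{Example 2: Unbounded efficiency relative to ERM.} Let $x$ be uniform on $[0,1]^{d+1}$, let $y\in\{0,1\}$ be an independent fair label, and let $\cD$ be uniform. Use the loss $(y-\frac12-\sum_Q\theta_Q1_Q(x))^2$, where $Q$ ranges over the $p$ dyadic cubes of side $2^{-j}$ in $[\frac14,\frac34]^{d+1}$ and $j\ge2$. Here $\theta_\aug=\theta_*=0$, and
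\[
\Sigma_0=\operatorname{diag}\frac1{4\cP(Q)},\qquad \tilde\Sigma=\operatorname{diag}\frac1{4\tilde\cP(Q)}.
\]
Given the past, $z_i$ has density at least $1/4$ on $[\frac14,\frac34]$. To see this, restrict $x_i$ to $[\frac34,1]$ for points above $z_{i-1}$, and to $[0,\frac14]$ for points below it. Hence $\tilde\Sigma\preceq4^d\Sigma_0$. Since $\Sigma_0$ is a multiple of the identity, \eqref{eq:trace} gives
\[
\frac{\tr\Sigma_0}{\tr\Sigma_\aug}\ge c(d)\,\frac{p^{d/(d+1)}}{\log^dp}.
\]
This is the efficiency ratio of \cite{AKPCL}, with the same centre and the same benchmark.

\section{Conclusion}\label{sec:conclusion}

RIM reduces the complexity of every bounded Lipschitz loss class to the parametric order. Once its bias is extrapolated away, this reduction gives better worst-case rates than ERM on the original distribution.

The results have limits. As in the theory of \cite{AKPCL}, the series are scalar and the expectation over $\lambda$ is computed exactly. Unbounded densities such as $\mathrm{Beta}(\frac12,\frac12)$ are not covered by Theorem \ref{thm:main}. The weights in \eqref{eq:extra} have mixed signs, so extrapolation need not preserve convexity. Finally, our exponent $\beta$ in Theorem \ref{thm:noisy}(2) is small, and we do not know its best value.

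\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

Each $z_i$ is a convex combination of $x_0,\dots,x_i$. Thus RIM preserves every cube $[u,u']^{d+1}$ and commutes with a common affine change of all coordinates. We first work in $[0,1]^{d+1}$.

Partition $[0,1]$ into consecutive intervals $I_0,\dots,I_{2^j-1}$ of length $2^{-j}$. For $q=(q_0,\dots,q_d)$, let $Q_q=\prod_i I_{q_i}$ and
\[
K(x,q)=\Prob(M_\lambda x\in Q_q),\qquad \bar K(q)=\sup_{x\in[0,1]^{d+1}}K(x,q).
\]
Set $a_0=1$ and $a_i=1+|q_i-q_{i-1}|\in[1,2^j]$. With $w_i=x_i-z_{i-1}$, the recursion gives
\begin{equation}\label{eq:w}
z_i-z_{i-1}=(1-\lambda_i)w_i,\qquad w_{i+1}=x_{i+1}-x_i+\lambda_iw_i .
\end{equation}
Note that $w_i$ is determined by $x$ and $\lambda_1,\dots,\lambda_{i-1}$.

\begin{lemma}[Maximal cell probabilities]\label{lem:cells}
We have $\bar K(q)\le\prod_{i=1}^d\min\{1,3/(ha_i)\}$ and
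\[
\sum_q\bar K(q)\le2^j\Bigl(\frac6h\bigl(1+\log_+(h2^j)\bigr)\Bigr)^d .
\]
\end{lemma}

\begin{proof}
Condition on $\lambda_1,\dots,\lambda_{i-1}$, with $z_{i-1}\in I_{q_{i-1}}$. If $a_i\le2$, the $i$th factor equals $1$. If $a_i\ge3$, the event $z_i\in I_{q_i}$ is possible only when
\[
|w_i|\ge(a_i-2)2^{-j}\ge a_i2^{-j}/3 .
\]
It then confines $\lambda_i$ to an interval of length at most $3/a_i$, which has probability at most $3/(ha_i)$. Multiplying the conditional probabilities proves the first claim.

Given $q_{i-1}$, each value of $a_i$ arises from at most two values of $q_i$. Also,
\[
2\sum_{a=1}^{2^j}\min\Bigl\{1,\frac3{ha}\Bigr\}\le2\int_0^{2^j}\min\Bigl\{1,\frac3{ht}\Bigr\}dt\le\frac6h\bigl(1+\log_+(h2^j)\bigr).
\]
Sum over $q_d,\dots,q_1$ in this order, and then over $q_0$.
\end{proof}

Lemma \ref{lem:cells} alone would give a constant of order $d^{d/2}$, which is too large for Theorem \ref{thm:noisy}(2). The next lemma exploits the fact that the increments of $z$ are unlikely to shrink quickly. Define
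\[
W_j=\inf_{\pi>0}\ \Bigl(\sum_q\bar K(q)\pi(q)\Bigr)\ \sup_x\sum_q\frac{K(x,q)}{\pi(q)},\qquad \mu=\min\{d,\log(e/h)\}.
\]

\begin{lemma}[Weighted cell count]\label{lem:weighted}
We always have $W_j\le2^{j(d+1)}$. If $h2^j>1$, then
\[
W_j\le2^j(h2^j)^{1/2}(1000\mu/h)^d .
\]
\end{lemma}

\begin{proof}
The choice $\pi=1$ proves the first claim. Together with Lemma \ref{lem:cells} and $1+\log t\le2d\,t^{1/(2d)}$ for $t\ge1$, it also proves the second with $d$ in place of $\mu$. It remains to prove the second claim with $\log(e/h)$ in place of $\mu$. Put
\[
\gamma=\frac1{8\log(e/h)}\le\frac18,\qquad
\pi(q)=\prod_{i=1}^d\min\Bigl\{\frac{a_i}{a_{i-1}},\frac{a_{i-1}}{a_i}\Bigr\}^\gamma .
\]
For every integer $b\ge1$, comparison with integrals gives $\sum_{a\ge1}a^{-1}\min\{a/b,b/a\}^\gamma\le2/\gamma$. Summing as in Lemma \ref{lem:cells}, we get
\begin{equation}\label{eq:first}
\sum_q\bar K(q)\pi(q)\le2^j\Bigl(\frac{12}{\gamma h}\Bigr)^d .
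\end{equation}

Now fix $x$ and let $q$ be the random index of the cube containing $z$. The identity $\max\{t,1/t\}=t\max\{1,t^{-2}\}$ gives
\begin{equation}\label{eq:telescope}
\frac1{\pi(q)}=a_d^\gamma\prod_{i=2}^d\max\Bigl\{1,\frac{a_{i-1}}{a_i}\Bigr\}^{2\gamma}.
\end{equation}
Let $\Delta_i=2^j|z_i-z_{i-1}|$, so that $\max\{1,\Delta_i\}\le a_i\le\Delta_i+2$. Set $c_i=(x_i-x_{i+1})/w_i$ if $i<d$ and $w_i\ne0$, and $c_i=0$ otherwise. Then $c_i$ depends only on $\lambda_1,\dots,\lambda_{i-1}$. If $w_{i-1}\neq0$, then \eqref{eq:w} gives $w_i=w_{i-1}(\lambda_{i-1}-c_{i-1})$. Hence, almost surely,
\[
\frac{a_{i-1}}{a_i}\le2+\frac{\Delta_{i-1}}{\Delta_i}\le2+\frac1{(1-\lambda_i)|\lambda_{i-1}-c_{i-1}|}.
\]
If $w_{i-1}=0$, then $a_{i-1}=1$. With $\omega(t)=\max\{1,1/|t|\}$, we obtain in both cases
\[
\max\{1,a_{i-1}/a_i\}\le3\,\omega(\lambda_i-1)\,\omega(\lambda_{i-1}-c_{i-1}).
\]
Substituting in \eqref{eq:telescope} and using $\omega\ge1$,
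\[
\frac1{\pi(q)}\le2^{j\gamma}\prod_{i=1}^d\bigl(3\,\omega(\lambda_i-1)\,\omega(\lambda_i-c_i)\bigr)^{2\gamma}.
\]
For any constant $c$, the density bound implies
\[
\E\,\omega(\lambda_i-c)^{1/2}\le1+\frac2h\int_0^{h/2}t^{-1/2}dt\le4h^{-1/2}.
\]
By the Cauchy--Schwarz and Jensen inequalities, the expectation of the $i$th factor given $\lambda_1,\dots,\lambda_{i-1}$ is at most
\[
3^{2\gamma}(4h^{-1/2})^{8\gamma}\le3^{1/4}\cdot4\sqrt e<9 .
\]
Integrating $\lambda_d,\dots,\lambda_1$ in turn gives $\sum_qK(x,q)/\pi(q)\le9^d2^{j\gamma}$. Combine this with \eqref{eq:first} and $2^{j\gamma}\le e^{1/8}(h2^j)^{1/2}$. The claim follows because $9\cdot12\cdot8\,e^{1/8}<1000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n'$ samples $s_a=(x^a,y^a)$ with series in the unit cube. Let $\phi$ range over the functions that are bounded by $b$ in absolute value and constant on each cell $Q_q\times\{y\}$ of level $j$. For any positive weight $\pi$,
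\begin{align*}
\E_\varepsilon\sup_\phi\Bigl|\sum_a\varepsilon_aK\phi(s_a)\Bigr|
&\le b\sum_{q,y}\Bigl(\sum_{a:\,y^a=y}K(x^a,q)^2\Bigr)^{1/2}\\
&\le b\Bigl(\sum_{q,y}\bar K(q)\pi(q)\Bigr)^{1/2}\Bigl(\sum_a\sum_q\frac{K(x^a,q)}{\pi(q)}\Bigr)^{1/2}.
\end{align*}
The left side is therefore at most $b\sqrt{(k+1)n'W_j}$.

Next suppose that the series lie in $[-u,u]^{d+1}$, and rescale this cube to the unit cube. The Lipschitz constant becomes $2uL$. For $f=l(\cdot,\theta)$, let $f_j$ take on each cell of level $j$ the value of $f$ at its centre. Then $f_j\to f$ uniformly, $|f_0|\le1$ and $|f_j-f_{j-1}|\le uL(d+1)2^{-j}$. Since $W_0\le1$,
\begin{equation}\label{eq:chain}
\E_\varepsilon\sup_\theta\Bigl|\sum_a\varepsilon_al_\aug(s_a,\theta)\Bigr|
\le\sqrt{(k+1)n'}\Bigl(1+uL(d+1)\sum_{j\ge1}2^{-j}\sqrt{W_j}\Bigr).
\end{equation}
By Lemma \ref{lem:weighted} and $d\ge2$, the last sum is at most
\[
\sum_{h2^j\le1}2^{j(d-1)/2}+(1000\mu)^{d/2}h^{-(d-1)/2}\sum_{h2^j>1}(h2^j)^{-1/4}
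\le11\,(1000\mu)^{d/2}h^{-(d-1)/2}.
\]
For $C_0$ large enough, the bracket in \eqref{eq:chain} is thus at most $1+uL\Gamma_d(h)/8$.

For general data, split the sample among the shells $E_0=\{\norm x_\infty\le m\}$ and $E_t=\{2^{t-1}m<\norm x_\infty\le2^tm\}$, $t\ge1$. Markov's inequality gives $\cP(E_t)\le8^{1-t}$ for $t\ge1$. Hence
\[
\sum_t\sqrt{\cP(E_t)}\le3,\qquad\sum_t2^t\sqrt{\cP(E_t)}\le8 .
\]
If $n_t$ samples fall in $E_t$, then $\E\sqrt{n_t}\le\sqrt{n\cP(E_t)}$. Applying \eqref{eq:chain} to each shell with $u=2^tm$ and adding proves \eqref{eq:rad}.

The remaining step is standard. For any fixed $\theta'$, the minimality of $\hat\theta_\aug$ gives
\[
R_\aug(\hat\theta_\aug)-R_\aug(\theta')\le\sup_\theta(R_\aug-\hat R_\aug)(\theta)+(\hat R_\aug-R_\aug)(\theta').
\]
By symmetrization, the right side has mean at most $2\cR_n(l_\aug\circ\Theta)$. Changing one sample changes it by at most $2/n$. McDiarmid's inequality therefore bounds it by $2\cR_n(l_\aug\circ\Theta)+\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$. Taking $\theta'=\theta_\aug$ gives the last assertion. Taking $\theta'=\theta_*$ and using $|R-R_\aug|\le L\,\E\norm{M_\lambda x-x}_1$ gives \eqref{eq:learn}.
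\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Divide the unit cube into $N=G^{d+1}\le n$ cubes $Q$ of side $1/G$, with centres $c_Q$. Let $x$ be uniform on the centres. Put
\[
\phi_Q(x)=\Bigl(\frac1{2G}-\norm{x-c_Q}_\infty\Bigr)_+,\qquad
l(s,\theta)=\frac12+\sum_Q\theta_Q\phi_Q(x),\qquad\theta\in\{\pm1\}^N .
\]
This loss is $(1,1)$-Lipschitz. RIM moves each coordinate by at most $h\le1/(4G)$. Hence $K\phi_Q(c_Q)\ge1/(4G)$, and $K\phi_Q$ vanishes at the other centres.

Let $Z_Q=\sum_a\varepsilon_a1\{x^a=c_Q\}$. Then $\E Z_Q^2=n/N$ and $\E Z_Q^4\le n/N+3(n/N)^2\le4(n/N)^2$. H\"older's inequality gives $\E|Z_Q|\ge\frac12\sqrt{n/N}$. Choose the signs $\theta_Q$ so that every term agrees in sign with the contribution of the constant $\frac12$. We obtain
\[
\cR_n(l_\aug\circ\Theta)\ge\frac1{4Gn}\sum_Q\E|Z_Q|\ge\frac1{8G}\sqrt{\frac Nn},
\]
which is the stated bound.
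\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

We begin with facts that are also used for Theorem \ref{thm:noisy}. The $\alpha_j$ are the Lagrange weights for evaluation at $0$. Thus, for $g\in C^{r+1}[0,2h]$,
\begin{equation}\label{eq:lagrange}
\Bigl|g(0)-\sum_j\alpha_jg(t_j)\Bigr|\le(2h)^{r+1}\,\frac{\max|g^{(r+1)}|}{(r+1)!}.
\end{equation}
Also $|\alpha_j|\le(2r)^r/(j!\,(r-j)!)$, so $\sum_j|\alpha_j|\le(4r)^r/r!\le11^r$. Define
\[
U=\sup_\theta\Bigl|\frac1n\sum_al_{r,h}(s_a,\theta)-R(\theta)\Bigr|,\qquad
\mathrm{Bias}=\sup_\theta\bigl|\E\,l_{r,h}(s,\theta)-R(\theta)\bigr| .
\]
Then $\cE(\hat\theta_{r,h})\le2U$. The uniform law on $[0,t_j)$ has density at most $1/h$, so symmetrization and \eqref{eq:rad} give
\begin{equation}\label{eq:U}
\E U\le\mathrm{Bias}+2\cdot11^r\bigl(3+Lm\Gamma_d(h)\bigr)\sqrt{(k+1)/n}.
\end{equation}
We write the coefficients in $l_t$ as $\lambda=tu$, with $u$ uniform on $[0,1)^d$. For fixed $u$, abbreviate $M_{tu}$ to $M_t$. Inverting \eqref{eq:rim} gives
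\begin{equation}\label{eq:inverse}
(M_t^{-1}z)_0=z_0,\qquad(M_t^{-1}z)_i=z_i+\frac{tu_i}{1-tu_i}(z_i-z_{i-1}),\qquad
\det M_t^{-1}=\prod_{i=1}^d\frac1{1-tu_i}.
\end{equation}

\begin{proof}[Proof of (1)]
Fix $u,y,\theta$. Put $f=l((\cdot,y),\theta)$, $\varphi=\varphi_y$ and $g(t)=\int f(M_tx)\varphi(x)\,dx$ for $0\le t\le1/2$. Suppose first that $f$ is smooth and $\varphi\in C_c^\infty$. Differentiating once and then changing variables,
\[
g'(t)=\int\nabla f(z)\cdot(\dot M_tM_t^{-1}z)\;\varphi(M_t^{-1}z)\,\det M_t^{-1}\,dz .
\]
Further derivatives in $t$ do not act on $f$. The matrices $M_t$ and $M_t^{-1}$ and each of their derivatives are bounded uniformly in $t$ and $u$. Hence $g^{(r+1)}(t)$ is a finite sum of integrals of
\[
\nabla f(z)\cdot\Pi(z)\;(\partial^\nu\varphi)(M_t^{-1}z),\qquad|\nu|\le r,
\]
where $\Pi$ is a vector of polynomials of degree at most $r+1$ with coefficients bounded in terms of $d$ and $r$. Since $\norm{\nabla f}_\infty\le L$, changing variables back and using \eqref{eq:lagrange} gives
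\[
\Bigl|g(0)-\sum_j\alpha_jg(t_j)\Bigr|\le C(d,r)\,Lh^{r+1}\sum_{|\nu|\le r}\int(1+\norm x_\infty)^{r+1}|\partial^\nu\varphi|\,dx .
\]
This inequality extends to general $f$ and $\varphi$. Indeed, mollifying $f$ preserves its Lipschitz constant and converges uniformly, and $C_c^\infty$ is dense in the weighted Sobolev norm on the right.

Summing over $y$ and averaging over $u$ gives $\mathrm{Bias}\le C(d,r)L\Lambda h^{r+1}$. Moreover $m^3\le\Lambda$. Thus \eqref{eq:U} is at most a constant times $h^{r+1}+h^{-(d-1)/2}n^{-1/2}$. For the chosen $h$, both terms have the claimed order.
\end{proof}

\begin{proof}[Proof of (2)]
This is the usual hypercube construction. Fix a smooth, compactly supported probability density $\bar\varphi$ that equals a constant $c_0\in(0,1]$ on the unit cube. Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^{d+1})$ that is $1$-Lipschitz for $\ell_1$ and has values in $[0,\frac12]$.

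Let $1/\eta=\lceil(4n)^{1/(2r+d+1)}\rceil$. Divide the unit cube into $N=\eta^{-(d+1)}$ cubes of side $\eta$, and put $\chi_Q(x)=\chi((x-c_Q)/\eta)$. For $\tau,\theta\in\{\pm1\}^N$, define
\[
\varphi^\tau_y=\frac12\Bigl(\bar\varphi+(2y-1)c_0\eta^r\sum_Q\tau_Q\chi_Q\Bigr),\qquad
l(s,\theta)=\frac12-(2y-1)\eta\sum_Q\theta_Q\chi_Q(x).
\]
These laws lie in $\mathfrak P_r(\Lambda)$ once $\Lambda\ge\Lambda_0(d,r)$, and the loss is $(1,1)$-Lipschitz. Under the law indexed by $\tau$,
\[
\cE(\theta)=2c_0\norm\chi_2^2\,\eta^{r+d+2}\,\#\{Q:\theta_Q\ne\tau_Q\}.
\]
Since $\varphi_y^\tau\ge c_0/4$ on the unit cube, two laws that differ in one sign have chi-square divergence at most $8c_0\norm\chi_2^2\eta^{2r+d+1}\le1/(2n)$. Their $n$-fold products have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Assouad's lemma \cite[Theorem 2.12]{Tsybakov} says that if neighbouring laws have total variation distance at most $\alpha$, then every estimator has worst-case expected Hamming error at least $N(1-\alpha)/2$. The worst-case expected excess risk is therefore at least $\frac12c_0\norm\chi_2^2\eta^{r+1}$.
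\end{proof}

\subsection{Proof of Theorem \ref{thm:noisy}}

\begin{lemma}[Bias under observation noise]\label{lem:gauss}
Let $B=3e^{1/(2\sigma^2)}$ and $h\le1/40$. For the data of Theorem \ref{thm:noisy} and any measurable loss with values in $[0,1]$,
\[
\mathrm{Bias}\le B^{d+1}(40h)^{r+1}.
\]
\end{lemma}

\begin{proof}
Condition on $v,y,u$, and let $f=l((\cdot,y),\theta)$. The function $g(t)=\E f(M_tx)$ equals
\[
\frac{\det M_t^{-1}}{(2\pi\sigma^2)^{(d+1)/2}}\int f(z)\exp\Bigl(-\frac1{2\sigma^2}\sum_{i=0}^d\bigl((M_t^{-1}z)_i-v_i\bigr)^2\Bigr)dz .
\]
Allow complex $t$ with $|t|\le1/10$. By \eqref{eq:inverse}, the real and imaginary parts of $M_t^{-1}-I$ have operator norm at most $2/9$, and $|\det M_t^{-1}|\le(10/9)^d$. Using $\norm{a-v}_2^2\ge\frac12\norm a_2^2-\norm v_2^2$, we find
\[
\operatorname{Re}\sum_i\bigl((M_t^{-1}z)_i-v_i\bigr)^2
\ge\Bigl(\frac12\cdot\frac{49}{81}-\frac4{81}\Bigr)\norm z_2^2-(d+1)\ge\frac14\norm z_2^2-(d+1).
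\]
By dominated convergence, $g$ is holomorphic on $|t|<1/10$, and
\[
|g|\le(10/9)^d\,2^{d+1}e^{(d+1)/(2\sigma^2)}\le B^{d+1}.
\]
Cauchy's estimate gives $|g^{(r+1)}|/(r+1)!\le B^{d+1}20^{r+1}$ on $[0,1/20]$. Apply \eqref{eq:lagrange} and average over $v,y,u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
An $(L,\rho)$-Lipschitz loss is also $(L,1)$-Lipschitz, and $m\le(d+1)^{1/3}(1+2\sigma)$.

(1) Lemma \ref{lem:gauss} gives $\mathrm{Bias}\le B^{d+1}e^{-r^2}\le B^{d+1}/n$. The second term of \eqref{eq:U} is at most $e^{Cr}n^{-1/2}$, with $C=C(d,\sigma,k,L)$. This proves the claim.

(2) Choose an integer $A\ge2$ with $\rho^A\le1/22$, and put
\[
h=\min\{\rho/4,\ B^{-2A}/80\},\qquad T=\min\{d,Ar\}.
\]
We compare with a problem of length $T+1$. Let $s'=((x_{d-T},\dots,x_d),y)$. Let $l'$ be the loss on such windows obtained by filling the earlier coordinates with zeros. It is $(L,1)$-Lipschitz, and $s'$ is again a bounded signal plus Gaussian noise.

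Suppose $T<d$, and fix $\lambda\in[0,\rho/2]^d$. Let $z'$ be the RIM path restarted at $z'_{d-T}=x_{d-T}$, and write $s'_\lambda=(z',y)$. Subtracting the two recursions gives
\[
|z_i-z_i'|\le(\rho/2)^{i-d+T}\,|z_{d-T}-x_{d-T}|\qquad(i\ge d-T).
\]
Since $\E|x_i|$ and $\E|z_i|$ are at most $1+\sigma$,
\[
\E\sup_\theta|l(s_\lambda,\theta)-l'(s'_\lambda,\theta)|
\le L(1+\sigma)\Bigl(\frac{\rho^{T+1}}{1-\rho}+4\rho^T\Bigr)\le\frac{4L(1+\sigma)}{1-\rho}\,\rho^{Ar}.
\]
If $T=d$, the difference is zero. The estimate covers $\lambda=0$ and all coefficients used in $l_{r,h}$, because $2h\le\rho/2$.

Now apply \eqref{eq:U} and Lemma \ref{lem:gauss} to the window problem. We obtain
\begin{align*}
\E U\le{}&(11^r+1)\,\frac{4L(1+\sigma)}{1-\rho}\,\rho^{Ar}+B^{T+1}(40h)^{r+1}\\
&+2\cdot11^r\Bigl(3+L(1+2\sigma)(T+1)^{1/3}\,\Gamma_T(h)\Bigr)\sqrt{\frac{k+1}n}.
\end{align*}
The first two terms are at most $C2^{-r}$, by the choices of $A$ and $h$ and because $T+1\le2Ar$. For the third term we use
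\[
\Gamma_T(h)\le\bigl(C_0h^{-1}\log(e/h)\bigr)^{Ar/2},
\]
which is only exponential in $r$. Thus there is $D=D(\rho,\sigma)\ge11$ such that
\[
\E U\le C(\rho,\sigma,k,L)\bigl(2^{-r}+D^rn^{-1/2}\bigr).
\]
Take $c=1/(2\log(2D))$, $r=\lceil c\log n\rceil$ and $\beta=c\log2$. Then $2^{-r}\le n^{-\beta}$ and $D^rn^{-1/2}\le Dn^{-\beta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ordinary}}

\begin{proof}
Let $\Theta$ consist of two symbols $*$ and $\diamond$, together with all $n$-tuples $S$ of points of $\R^{d+1}$. Put $\chi(x)=\min\{1,|x_d-x_{d-1}|\}$ and
\begin{gather*}
l(s,*)=\frac14,\qquad l(s,\diamond)=\frac14+\frac\rho4\bigl(\chi(x)-\E\chi(x)\bigr)+\kappa\eta,\\
l(s,S)=\frac14-\frac\eta4+\min\Bigl\{\eta,\ \min_{x'\in S}\norm{x-x'}_{[\rho]}\Bigr\}.
\end{gather*}
This loss is $(1,\rho)$-Lipschitz. A minimizer of $\hat R_\aug$ exists, since the objective is continuous in $S$ and does not increase when $S$ is projected onto a cube $[-u,u]^{d+1}$ containing the sample.

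By considering the last $T$ coordinates, we see that any $\norm\cdot_{[\rho]}$-ball of radius $\eta$ has Gaussian measure at most
\[
\prod_{t=0}^{T-1}\frac{2\eta\rho^{-t}}{\sqrt{2\pi}}\le\eta^T\rho^{-T(T-1)/2}=\frac1{2n}.
\]
Hence $R(S)\ge\frac14+\frac\eta4$ for every $S$. It follows that $\theta_*=*$ and that every other parameter has excess risk at least $\kappa\eta$. It suffices to find, with probability at least $1/2$, a parameter with $\hat R_\aug<1/4$.

\emph{Case 1: $\bar\lambda\le\eta/(16A)$.} We have $\E|z_i-x_i|=\bar\lambda\,\E|z_{i-1}-x_i|\le2\bar\lambda$. Thus $\E\norm{z-x}_{[\rho]}\le\eta/8$. For $S=(x^1,\dots,x^n)$,
\[
\hat R_\aug(S)\le\frac14-\frac\eta4+\frac1n\sum_a\E_\lambda\norm{M_\lambda x^a-x^a}_{[\rho]} .
\]
By Markov's inequality, this is less than $1/4$ with probability at least $1/2$.

\emph{Case 2: $\bar\lambda>\eta/(16A)$.} Given $\lambda$, the variable $x_d-z_{d-1}$ is a centred Gaussian with variance at most $2$. Let $\zeta\sim N(0,2)$ be independent of $\lambda$. By \eqref{eq:w},
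\[
\E\chi(z)\le\E\min\{1,(1-\lambda_d)|\zeta|\}\le\E\chi(x)-\bar\lambda\,\E\bigl[|\zeta|1_{|\zeta|\le1}\bigr].
\]
The last expectation equals $2(1-e^{-1/4})/\sqrt\pi>1/5$. Therefore
\[
\E\hat R_\aug(\diamond)\le\frac14-\frac{\rho\eta}{320A}+\kappa\eta=\frac14-\kappa\eta .
\]
The variance of $\hat R_\aug(\diamond)$ is at most $1/(4n)$. Chebyshev's inequality and $n\kappa^2\eta^2\ge1$ give $\hat R_\aug(\diamond)<1/4$ with probability at least $3/4$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{thm:variance}}

\begin{proof}[Proof of Proposition \ref{prop}]
RIM fixes constant series. Conversely, assume $\tilde\cP=\cP$, and suppose inductively that $x_0=\dots=x_{i-1}$ almost surely. Then
\[
|z_i-z_{i-1}|=(1-\lambda_i)|x_i-x_{i-1}|,
\]
and this variable has the same law as $|x_i-x_{i-1}|$. Comparing the expectations of their arctangents shows that $\lambda_i|x_i-x_{i-1}|=0$ almost surely. Since $\lambda_i$ is independent of $x$ and $\bar\lambda>0$, we get $x_i=x_{i-1}$ almost surely.

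For the loss $(\theta-x_1)^2$, the estimator $\hat\theta_\aug$ is the sample mean of $(1-\bar\lambda)x_1+\bar\lambda x_0$. It is inconsistent if $\E x_0\ne\E x_1$. If $x_0$ and $x_1$ are independent and centred, it is consistent, but its variance exceeds that of ERM whenever $\operatorname{Var}x_0>(2/\bar\lambda-1)\operatorname{Var}x_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
We use \cite[Theorem 5.23]{vdV}. It applies to a loss that is almost surely differentiable at the population minimizer and locally Lipschitz with a square-integrable constant, and whose risk has a second-order expansion with nonsingular Hessian $V$. It states that a consistent empirical minimizer is asymptotically normal with covariance $V^{-1}\E[\nabla l\,\nabla l^\top]V^{-1}$.

These conditions hold for $l_\aug$ under $\cP$. If $\dot l\in L^2(\tilde\cP)$ is the local Lipschitz constant of $l$, then $K\dot l$ is one for $l_\aug$, and $K\dot l\in L^2(\cP)$ by Jensen's inequality. By Fubini's theorem and dominated convergence, $l_\aug(s,\cdot)$ has gradient $K\psi(s)$ at $\theta_\aug$ for $\cP$-almost every $s$. Its risk is $R_\aug$. Therefore
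\[
\Sigma_\aug=V^{-1}\,\E\bigl[(K\psi)(K\psi)^\top\bigr]\,V^{-1},
\]
and the law of total covariance gives \eqref{eq:cov}.

The coordinates $e_1,\dots,e_p$ of $J^{-1/2}\psi$ are orthonormal in $L^2(\tilde\cP)$, and
\[
\tr(\tilde\Sigma^{-1}\Sigma_\aug)=\sum_{i=1}^p\norm{Ke_i}_{L^2(\cP)}^2 .
\]
This is the squared Hilbert--Schmidt norm of $K:L^2(\tilde\cP)\to L^2(\cP)$ restricted to the span of the $e_i$.

Let $H_{q,y}$ be the span of the coordinates of $\psi\,1_{Q_q\times\{y\}}$. These spaces are mutually orthogonal and have dimension at most $b$. Their sum contains every $e_i$. For a unit vector $f\in H_{q,y}$, the Cauchy--Schwarz inequality gives $(Kf)^2\le\bar K(q)\,K(f^2)$, so
\[
\norm{Kf}_{L^2(\cP)}^2\le\bar K(q).
\]
The Hilbert--Schmidt norm can only increase when the subspace is enlarged. Summing over orthonormal bases of the spaces $H_{q,y}$ gives
\[
\tr(\tilde\Sigma^{-1}\Sigma_\aug)\le b\,(k+1)\sum_q\bar K(q).
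\]
Lemma \ref{lem:cells} and $\log_+(h2^j)\le j$ now give \eqref{eq:trace}.
\end{proof}

\end{document}
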